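\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Iin}{\mathcal I_{\mathrm{in}}}
\newcommand{\Iout}{\mathcal I_{\mathrm{out}}}
\newcommand{\DN}{\Delta_{N,\eps}}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Sharp Outer-Loop Complexity of Spectral Gradient Reweighting\\ via Spiral Contamination}
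\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral gradient reweighting (SGR) primitive of Zhang and Singer estimates the mean of an $\eps$-contaminated point cloud in $\R^p$. It repeatedly solves a convex spectral game at a fixed center and moves the center to the resulting weighted mean. For $\eps<1/3$, its error is known to contract geometrically down to a noise floor. We determine the worst-case number of outer iterations up to an additive constant depending only on $\eps$. Suppose that $\eps<1/3$, that the inliers have bounded second moments, and that the games are solved to additive accuracy. For $p\ge2$ and large samples, reducing an error of $D$ times the noise level to a constant multiple of it takes
\[
\frac{2\log D}{W\bigl(\frac{2(1-\eps)}{\eps}\log D\bigr)}+O_\eps(1)
\]
iterations, where $W$ is the Lambert function. The upper bound holds because the successive error ratios are square summable. The lower bound is a planar spiral of outliers that every such solver must follow. From the geometric median, the worst case is $(1+o(1))\log p/\log\log p$ iterations, and it occurs for Gaussian inliers. For $1/3<\eps<1/2$, the same initialization can leave an error of order $\sqrt p$ forever. Finally, when the games are solved only within a fixed factor slightly above one, no rule that chooses centers from the solver's primal and dual answers can improve the leading term $2\log D/\log\log D$.
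\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivations}

A standard approach to robust mean estimation is to look for sample weights whose covariance has small spectral norm. This problem is nonconvex, because the weighted mean depends on the weights. It becomes convex when the covariance is taken about a fixed center. One can therefore alternate between optimizing the weights and updating the center. Dalalyan and Minasyan \cite{DM} use this alternation to estimate a Gaussian mean. Zhang and Singer \cite{ZS} apply it to per-observation gradients, under the name spectral gradient reweighting (SGR), to obtain a robust generalized method of moments (GMM).

Each outer iteration solves a semidefinite program, so it matters how many are needed. If $e_s$ is the error of the $s$-th center, then \cite[Theorem 3.23]{ZS} gives
\begin{equation}\label{eq:known}
e_s-R_\infty\le\alpha\,(e_{s-1}-R_\infty),\qquad \alpha=\sqrt{\frac{\eps}{1-2\eps}},
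\end{equation}
where $R_\infty$ is a noise floor. For $\eps<1/3$, this yields $O_\eps(\log p)$ iterations from the geometric median. The experiments in \cite[Section 5.1]{ZS} show the error leveling off within four iterations, and nearly oracle accuracy at $\eps=0.4$. They raise three questions. Is the geometric rate the true worst case? Could a different center update be faster? Does the geometric median initialization remove the restriction $\eps<1/3$?

We study these questions in the following deterministic form of strong contamination. The points may be observations or per-observation gradients.

\begin{model}[Contaminated point cloud]\label{model}
Let $0<\eps<1/2$ and $\sigma>0$. A family $\{\xi_n\}_{n\in\mathcal I}\subset\R^p$ with $\mathcal I\subseteq[N]$ is \emph{$\sigma$-bounded} if
\[
\frac1{(1-\eps)N}\sum_{n\in\mathcal I}\xi_n\xi_n^\top\preceq\sigma^2I_p .
\]
We observe $x_1,\dots,x_N\in\R^p$. There are an unknown $\mu^\star\in\R^p$ and an unknown partition $[N]=\Iin\sqcup\Iout$ such that $|\Iout|\le\eps N$ and $\{x_n-\mu^\star\}_{n\in\Iin}$ is $\sigma$-bounded.
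\end{model}

\subsection{Contributions}

Let $\delta$ be the additive accuracy of the inner solver, and call $\sbar=\sigma+\sqrt\delta$ the noise level. Put $\tau=\eps/(1-\eps)$. For $D\ge1$, let $\Lambda_\eps(D)$ be the solution $s\ge\tau$ of $(s/\tau)^{s/2}=D$. In terms of the Lambert function, for $D>1$,
\begin{equation}\label{eq:Lambda}
\Lambda_\eps(D)=\frac{2\log D}{W(2\tau^{-1}\log D)},\qquad
\Lambda_\eps(D)\sim\frac{2\log D}{\log\log D}\quad(D\to\infty).
\end{equation}

\begin{enumerate}
\item \textbf{Superlinear convergence of the unmodified algorithm.}
For $\eps<1/3$, Theorem~\ref{thm:squares} shows that the ratios $e_s/e_{s-1}$ are square summable above the noise floor. Consequently
\[
e_s\le\max\Bigl\{B\sbar,\ \bigl(B^2\tau/s\bigr)^{s/2}e_0\Bigr\},\qquad B=\frac6{1-\alpha}.
\]
Theorem~\ref{thm:upper} sharpens this: if $e_0\le D\sbar$, then $\Lambda_\eps(D)+O_\eps(1)$ iterations reach error $B\sbar$. In particular, SGR terminates within $(1+o(1))\log p/\log\log p$ outer iterations under the hypotheses of \cite[Theorem 3.25]{ZS}, when the target radius is a fixed multiple of $R_\infty$.

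\item \textbf{A lower bound that matches up to an additive constant.}
Let $p\ge2$, let $D$ be large, and let $\eps N\ge\Lambda_\eps(D)^2$. Theorem~\ref{thm:spiral} contaminates any $\sigma$-bounded clean sample so that more than $\Lambda_\eps(D)-35$ iterations are needed from a given center with error $D\sbar$. The same data set works against every solver of additive accuracy $\delta$.

\item \textbf{Optimality of the weighted-mean update.}
Suppose that the games are solved within a fixed factor $\kappa^2>1$, and that the data are accessed only through the solver's answers. Theorem~\ref{thm:oracle} shows that every randomized rule for choosing centers needs $(2-o(1))\log D/\log\log D$ games in the worst case. The weighted-mean update attains this when $\kappa\alpha<1$.

\item \textbf{Gaussian specialization and the threshold $1/3$.}
For standard Gaussian inliers with $p\le N\le e^{\sqrt p}$ and fixed $\delta$, Theorem~\ref{thm:gauss} shows that $\Lambda_\eps(\sqrt p)-O(1)$ iterations can be necessary from the geometric median. For $1/3<\eps<1/2$, Theorem~\ref{thm:third} gives a contamination under which the error never falls below $\sqrt p/20$.
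\end{enumerate}

\subsection{Related works}

\paragraph{Fixed-center programs.}
Cheng, Diakonikolas and Ge \cite{CDG} use the same fixed-center program. They move the center with its dual solution, in $O(\log p)$ rounds. Related schemes with logarithmically many rounds appear in \cite{DL,DLV}. The analyses closest to ours are \cite{DM,ZS}, which both iterate a one-step contraction. We use that contraction as a starting point. We are not aware of an earlier sublogarithmic bound for this iteration, or of a lower bound on its iteration count for $\eps<1/3$.

\paragraph{The threshold $1/3$.}
Zhu, Jiao and Steinhardt \cite{ZJS} prove that stationary points of the nonconvex objective are approximate global minima exactly when $\eps<1/3$. The same threshold appears in the mirror-descent analysis of \cite{ORT}. Theorem~\ref{thm:third} is a short adaptation of the trap in \cite{ZJS}. What it adds is that the geometric median of a contaminated Gaussian sample falls into the trap. For comparison, \cite{DM} proves nearly minimax error for $\eps<(5-\sqrt5)/10$. Theorem~\ref{thm:third} shows that no number of iterations extends that guarantee beyond $1/3$.

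\paragraph{Filtering and superlinear rates.}
Filters \cite{DHL,HLZ,ZJS} only decrease weights, so an outlier can be removed only once. SGR restarts its weights, and a discarded outlier may return. Our upper bound recovers a similar budget by charging each unit of weight to the last iteration that uses it. Iteration counts of the form $\log/\log\log$ also occur for the discrete Newton method in fractional combinatorial optimization \cite{Radzik}.

\subsection{Organization}

Section~\ref{sec:prelim} defines the iteration. Section~\ref{sec:upper} gives the upper bounds, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:gauss} treats Gaussian inliers. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural. In asymptotic statements, $\eps$ is fixed. Note that $\alpha^2=\tau/(1-\tau)$, and that $\eps<1/3$ is equivalent to $\tau<1/2$. The derivative of $\frac s2\log(s/\tau)$ is at least $1/2$ for $s\ge\tau$, so
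\begin{equation}\label{eq:shift}
\Lambda_\eps(CD)\le\Lambda_\eps(D)+2\log C\qquad(C,D\ge1).
\end{equation}

\subsection{The fixed-center game and the outer loop}

The capped simplex $\DN$ is the set of probability vectors $w\in\R^N$ with $w_n\le1/((1-\eps)N)$ for all $n$. Every $w\in\DN$ gives mass at most $\tau$ to $\Iout$. Define
\begin{gather*}
\bar x(w)=\sum_nw_nx_n,\qquad S(w;\mu)=\sum_nw_n(x_n-\mu)(x_n-\mu)^\top,\\
\gamma(w;\mu)=\|S(w;\mu)\|,\qquad\OPT(\mu)=\min_{w\in\DN}\gamma(w;\mu).
\end{gather*}

\begin{definition}[Run]
Let $\kappa\ge1$ and $\delta\ge0$. A \emph{$(\kappa,\delta)$-run} from $\mu_0$ is a sequence of weights $w_s\in\DN$ and centers $\mu_s$, $s\ge1$, such that
\[
\gamma(w_s;\mu_{s-1})\le\kappa^2\OPT(\mu_{s-1})+\delta,\qquad\mu_s=\bar x(w_s).
\]
We write $e_s=|\mu_s-\mu^\star|$ and $\sbar=\sigma+\sqrt\delta$.
\end{definition}

\begin{remark}[Relation to SGR]\label{rem:sgr}
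SGR starts at a geometric median, that is, a minimizer of $\sum_n|x_n-\mu|$. It stops when $\gamma(w_s;\mu_{s-1})\le C_{\mathrm{stop}}$. With uniform restarts and the parameters of \cite[Theorem 3.14]{ZS}, its iterates follow a $(1,\delta_T)$-run, where
\[
\delta_T=4\nu\Bigl(\sqrt{\log(1/(1-\eps))/T}+\sqrt{\log(p)/T}\Bigr).
\]
Here $T$ is the number of inner rounds and $\nu$ is the squared diameter of the cloud. The stability condition \cite[Assumption 3.17]{ZS}, with covariance $\Sigma$ and constants $\delta_\mu,\delta_\Sigma$, implies Model~\ref{model} with $\sigma^2=(\|\Sigma\|+\delta_\Sigma)/(1-\eps)$. Under that condition, \eqref{eq:known} holds with
\[
R_\infty=\frac{(1+\alpha)\delta_\mu+\alpha\sqrt{\|\Sigma\|+\delta_\Sigma+\delta_T}}{1-\alpha}.
\]
Moreover, by \cite[Theorem 3.25]{ZS}, SGR stops at any center with error at most $R$, provided that $R>R_\infty$ and
\begin{equation}\label{eq:stop}
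C_{\mathrm{stop}}\ge\|\Sigma\|+\delta_\Sigma+(\delta_\mu+R)^2+\delta_T .
\end{equation}
The iteration of \cite{DM} minimizes $\max\{0,\lambda_{\max}(S(w;\mu)-\Sigma)\}$. This lies between $\gamma-\|\Sigma\|$ and $\gamma$, so that iteration is a $(1,\|\Sigma\|)$-run.
\end{remark}

\section{Superlinear convergence of the fixed-center updates}\label{sec:upper}

A single step can have a constant error ratio, but it then needs a constant share of the outlier mass at the scale of the current error. Once the error has become much smaller, that mass can receive very little weight. The first theorem makes this budget precise.

\begin{theorem}[Square-summable error ratios]\label{thm:squares}
Assume Model~\ref{model} with $\eps<1/3$. Let $1\le\kappa<1/\alpha$ and $B=6/(1-\kappa\alpha)$. In every $(\kappa,\delta)$-run, $e_s\le B\sbar$ implies $e_{s+1}\le B\sbar$, and $e_K>B\sbar$ implies
\[
\sum_{s=1}^K\Bigl(\frac{e_s}{e_{s-1}}\Bigr)^2\le B^2\kappa^2\tau .
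\]
Consequently, for all $K\ge1$,
\[
e_K\le\max\Bigl\{B\sbar,\ \bigl(B^2\kappa^2\tau/K\bigr)^{K/2}e_0\Bigr\}.
\]
In particular, if $e_0\le D\sbar$, then the error is at most $B\sbar$ after $(2+o(1))\log D/\log\log D$ iterations, as $D\to\infty$.
\end{theorem}

For additive accuracy, the factor $B^2$ can be removed from the base of the rate. The reason is that a slow step must turn the error vector through nearly a right angle. Outliers used in one slow step are then of little use in the step before it.

\begin{theorem}[Sharp iteration bound]\label{thm:upper}
For each $\eps<1/3$ there is $C_\eps$ with the following property. Under Model~\ref{model}, every $(1,\delta)$-run with $e_0\le D\sbar$, $D\ge1$, satisfies
\[
e_s\le\frac{6\sbar}{1-\alpha}\qquad\text{for all }s\ge\Lambda_\eps(D)+C_\eps .
\]
If $\mu_0$ is a geometric median, one may take $D=6\sqrt p$.
\end{theorem}

\begin{corollary}[Outer-loop termination of SGR]\label{cor:sgr}
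In the setting of Remark~\ref{rem:sgr}, let $\eps<1/3$, and suppose that \eqref{eq:stop} holds with $R=cR_\infty$ for some $c>1$. Then SGR stops within
\[
\Lambda_\eps(\sqrt p)+O_{\eps,c}(1)=(1+o(1))\frac{\log p}{\log\log p}
\]
outer iterations.
\end{corollary}

The stopping rule is unchanged, so the error guarantees of \cite{ZS} for the returned weights still apply.

\section{Lower bounds on the number of fixed-center games}\label{sec:lower}

\subsection{Spiral contamination}

Suppose for the moment that the inliers are at the origin. Let the center be $\mu$, and place a group of outliers with total weight cap $t$ at a point $x$ with $x-\mu\perp\mu$. Moving mass $t$ to $x$ lowers the second moment along $\mu$ to $(1-t)|\mu|^2$. It creates a second moment $t|x-\mu|^2$ in the perpendicular direction, which is smaller as long as $|x|<|\mu|/\sqrt t$. The game therefore prefers the whole group to the inliers. The next center is $tx$, whose length can be almost $\sqrt t\,|\mu|$.

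We repeat this with $M$ groups of cap $t\approx\tau/M$ on a logarithmic spiral. The proof shows that the other groups, the inlier noise and the solver error cannot move the run off the spiral.

\begin{theorem}[Matching lower bound]\label{thm:spiral}
For each $\eps<1/3$ there is $D_0$ with the following property. Let $D\ge D_0$, $\Lambda=\Lambda_\eps(D)$, $p\ge2$, $\eps N\ge\Lambda^2$ and $\delta\ge0$. Let $\{\xi_n\}_{n\in[N]}$ be any $\sigma$-bounded family, and let $|\mu_0-\mu^\star|=D\sbar$. Then at most $\eps N$ of the points $\mu^\star+\xi_n$ can be moved so that every $(1,\delta)$-run from $\mu_0$ satisfies
\[
e_s\ge\Lambda\sbar\quad\text{and}\quad\OPT(\mu_s)\ge\Lambda^2\sbar^2\qquad\text{for all }s\le\Lambda-35 .
\]
\end{theorem}

Since $\Lambda\to\infty$, Theorems~\ref{thm:upper} and~\ref{thm:spiral} show that the worst-case number of iterations to reach error $6\sbar/(1-\alpha)$ is $\Lambda_\eps(D)+O_\eps(1)$. The bound on $\OPT$ shows that a stopping test with $C_{\mathrm{stop}}<\Lambda^2\sbar^2$ fails throughout.

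\begin{remark}[Two dimensions are needed]\label{rem:line}
For $p=1$, the proof of Theorem~\ref{thm:upper} shows that the error ratios are summable. Then $(1+o(1))\log D/\log\log D$ iterations suffice, which is half as many.
\end{remark}

\subsection{Arbitrary center updates}

The spiral is built for the weighted-mean update. One might try instead to use momentum, extrapolation, random perturbations, or the dual solution in the manner of \cite{CDG}. The following model allows all of these.

\begin{definition}[Solvers and center rules]
A \emph{$\kappa$-solver} answers a query $\mu\in\R^p$ with weights $w\in\DN$, their mean $\bar x(w)$, a matrix $\rho\succeq0$ of trace one, and a value $V$, such that
\[
\gamma(w;\mu)\le V\le\kappa^2\min_{w'\in\DN}\Tr\bigl(\rho\,S(w';\mu)\bigr).
\]
A \emph{center rule} is a randomized procedure that is given $\mu_0$ and the numerical parameters, makes adaptive queries, and outputs an estimate $\widehat\mu$. It has no other access to the points.
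\end{definition}

\begin{theorem}[Lower bound for all center rules]\label{thm:oracle}
Fix $\eps<1/2$, $\kappa>1$ and $\zeta\in(0,1)$. Let $D$ be sufficiently large, $p\ge1$ and $N\ge\log D$. There are a random instance of Model~\ref{model} with $\sigma=1$ and $|\mu_0-\mu^\star|\le D$, and a $\kappa$-solver for it, with the following property. Every center rule making at most $(2-\zeta)\log D/\log\log D$ queries has
\[
|\widehat\mu-\mu^\star|\ge D^{\zeta/5}
\]
with probability $1-o(1)$ as $D\to\infty$.
\end{theorem}

By weak duality, querying the last returned mean produces a $(\kappa,0)$-run. Thus, for $1<\kappa<1/\alpha$, Theorems~\ref{thm:squares} and~\ref{thm:oracle} show that the weighted-mean update is optimal among center rules, including the leading constant. Theorem~\ref{thm:oracle} says nothing about algorithms that inspect the points directly, such as filters.

\section{Specialization to Gaussian inliers}\label{sec:gauss}

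The geometric median depends on the outliers, so Theorem~\ref{thm:spiral} does not directly apply to it. We use two additional groups of outliers to move the median to the start of the spiral.

In this section, $\delta\ge0$ is fixed, $p\to\infty$ and $p\le N\le e^{\sqrt p}$. The clean sample consists of $N$ independent draws from $\mathcal N(\mu^\star,I_p)$. After centering at $\mu^\star$, it is $3$-bounded with probability $1-o(1)$, so we take $\sbar=3+\sqrt\delta$.

\begin{theorem}[Slow convergence from the geometric median]\label{thm:gauss}
Fix $\eps<1/3$ and put $\Lambda_p=\Lambda_\eps(\sqrt p)$. With probability $1-o(1)$, at most $\eps N$ points can be moved so that every $(1,\delta)$-run from the geometric median satisfies
\[
\min\bigl\{e_s,\sqrt{\OPT(\mu_s)}\bigr\}\ge\tfrac12\Lambda_p\sbar\qquad\text{for all }s\le\Lambda_p-35-2\log\sbar .
\]
\end{theorem}

\begin{theorem}[Failure above one third]\label{thm:third}
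Fix $1/3<\eps<1/2$. With probability $1-o(1)$, at most $\eps N$ points can be moved so that every $(1,\delta)$-run from the geometric median satisfies $e_s\ge\sqrt p/20$ for all $s\ge0$.
\end{theorem}

\begin{remark}[Consequences for SGR-GMM]
For the location moment $g(\theta;y)=\theta-y$ with identity weighting, the gradient cloud is an isometric image of the observations. The root of the reweighted score is then a center in a run on the observations. Both theorems therefore bound the GMM parameter error from below, when SGR is limited to the stated number of outer iterations and $\delta_T\le\delta$. In both examples $\nu=O(p)$, so a polynomial number of inner rounds achieves any fixed $\delta>0$.

Theorem~\ref{thm:third} is consistent with the experiment at $\eps=0.4$ in \cite{ZS}. The outliers there lie far outside the inlier cloud. Ours are closer to $\mu^\star$ than any inlier.
\end{remark}

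\section{Conclusions}

For fixed $\eps<1/3$, the termination bound of SGR improves from order $\log p$ to $\log p/\log\log p$ with no change to the algorithm. Spiral contamination shows that the new bound is sharp up to an additive constant. The range of $\eps$ cannot be extended beyond $1/3$.

Our lower bounds are asymptotic and require very large $D$ or $p$. We have not optimized $C_\eps$, which diverges in our proof as $\eps\uparrow1/3$. We also leave open whether a different center rule can be asymptotically faster when every game is solved exactly, since Theorem~\ref{thm:oracle} needs $\kappa>1$.

\appendix

\section{Supplementary proofs}\label{app}

Except in Section~\ref{app:oracle}, we translate so that $\mu^\star=0$. We write $\Gamma=\sqrt\gamma$. Thus $\Gamma(w;\mu)$ is the operator norm of the matrix with rows $\sqrt{w_n}(x_n-\mu)^\top$, and the triangle inequality applies to it. If $\{\xi_n\}_{n\in\mathcal I}$ is $\sigma$-bounded, $w\in\DN$ and $|v|=1$, then
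\begin{equation}\label{eq:inliers}
\sum_{n\in\mathcal I}w_n\ip v{\xi_n}^2\le\sigma^2,\qquad\sum_{n\in\mathcal I}w_n|\ip v{\xi_n}|\le\sigma .
\end{equation}

\subsection{Supplementary proofs for superlinear convergence}

\begin{proof}[Proof of Theorem~\ref{thm:squares}]
Put $\beta=(1+\kappa\alpha)/2$, so that $B=3/(1-\beta)\ge6$.

\emph{Step 1: one-step contraction.} This step follows \cite{ZS}. The uniform distribution on $\Iin$ lies in $\DN$, so $\sqrt{\OPT(\mu)}\le|\mu|+\sigma$. Hence
\begin{equation}\label{eq:beat}
\Gamma(w_s;\mu_{s-1})\le\kappa(e_{s-1}+\sbar).
\end{equation}
Let $u\le\tau<1/2$ be the outlier mass of $w_s$. Let $m_{\mathrm{in}}$ and $m_{\mathrm{out}}$ be its conditional means on $\Iin$ and $\Iout$, with $m_{\mathrm{out}}$ arbitrary if $u=0$. By \eqref{eq:inliers}, $|m_{\mathrm{in}}|\le2\sigma$. The law of total covariance gives
\[
S(w_s;\mu_{s-1})\succeq S(w_s;\mu_s)\succeq u(1-u)(m_{\mathrm{out}}-m_{\mathrm{in}})(m_{\mathrm{out}}-m_{\mathrm{in}})^\top .
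\]
Since $\mu_s-m_{\mathrm{in}}=u(m_{\mathrm{out}}-m_{\mathrm{in}})$, we get $|\mu_s-m_{\mathrm{in}}|\le\alpha\Gamma(w_s;\mu_{s-1})$. Therefore
\[
e_s\le\kappa\alpha e_{s-1}+3\sbar\le\beta\max\{e_{s-1},B\sbar\}.
\]
This proves the first assertion.

Assume from now on that $e_K>B\sbar$. Then $e_s>B\sbar$ for all $s\le K$. The quantities $r_s=e_s/e_{s-1}$ and $\eta_s=\sbar/e_s$ satisfy
\begin{equation}\label{eq:eta}
r_s\le\beta,\qquad\eta_s\le\frac{\beta^{K-s}}B\le\frac16,\qquad\sum_{s=0}^K\eta_s\le\frac13 .
\end{equation}
For a unit vector $v$, let $b_s(v)=(\sum_nw_{s,n}\ip v{x_n}^2)^{1/2}$, and let $b_s=\max_vb_s(v)$. Since $S(w_s;0)=S(w_s;\mu_s)+\mu_s\mu_s^\top$, \eqref{eq:beat} gives $b_s^2\le\kappa^2(e_{s-1}+\sbar)^2+e_s^2$. Thus
\begin{equation}\label{eq:b}
b_s\le\kappa e_{s-1}\min\{2,\ 1+\eta_{s-1}+r_s^2\}.
\end{equation}

\emph{Step 2: charging weight to its last use.} For $n\in\Iout$ and $1\le s\le K$, define
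\[
f_{s,n}=\max_{s\le j\le K}w_{j,n}-\max_{s<j\le K}w_{j,n},\qquad t_s=\sum_{n\in\Iout}f_{s,n},
\]
where an empty maximum is zero. Then $0\le f_{s,n}\le w_{s,n}\le\sum_{j=s}^Kf_{j,n}$. The sum over $s$ telescopes, so
\begin{equation}\label{eq:budget}
\sum_{s=1}^Kt_s=\sum_{n\in\Iout}\max_{j\le K}w_{j,n}\le\tau .
\end{equation}
By Cauchy--Schwarz and $f_{j,n}\le w_{j,n}$, we have $\sum_{n\in\Iout}f_{j,n}|\ip v{x_n}|\le\sqrt{t_j}\,b_j(v)$. Adding the inlier bound \eqref{eq:inliers} gives, for every unit vector $v$,
\begin{equation}\label{eq:key}
|\ip v{\mu_s}|\le\sigma+\sum_{j=s}^K\sqrt{t_j}\,b_j(v).
\end{equation}

\emph{Step 3: summation.} Put $h_s=\sum_{j=s}^K\sqrt{t_j}\,b_j$ and $q_s=h_s/e_{s-1}$. By \eqref{eq:eta} and \eqref{eq:b},
\[
q_s\le2\kappa\sum_{j=s}^K\beta^{j-s}\sqrt{t_j}.
\]
Young's convolution inequality and \eqref{eq:budget} give
\[
\Bigl(\sum_{s=1}^Kq_s^2\Bigr)^{1/2}\le\frac{2\kappa\sqrt\tau}{1-\beta}=\frac23B\kappa\sqrt\tau .
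\]
Taking $v=\mu_s/e_s$ in \eqref{eq:key} gives $e_s\le e_s/6+h_s$, so $r_s\le\frac65q_s$. Hence $\sum_sr_s^2\le B^2\kappa^2\tau$. The bound on $e_K=e_0\prod_sr_s$ follows from the arithmetic--geometric mean inequality. Taking logarithms gives the iteration count.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Remark~\ref{rem:line}]
Keep the notation above with $\kappa=1$, suppose that $e_K>B\sbar$, and set $h_{K+1}=q_{K+1}=0$. We bound $K$.

Fix $1\le s<K$. Let $v=\mu_s/e_s$, $b=b_{s+1}(v)$ and $H=\sqrt{t_{s+1}}\,b+h_{s+2}$. Applying \eqref{eq:key} at $s$ and at $s+1$ gives
\begin{equation}\label{eq:two}
e_s\le\sqrt{t_s}\,b_s+\sigma+H,\qquad|\ip v{\mu_{s+1}}|\le\sigma+H .
\end{equation}
By \eqref{eq:beat},
\[
b^2-2e_s\ip v{\mu_{s+1}}+e_s^2=v^\top S(w_{s+1};\mu_s)v\le(e_s+\sbar)^2\le e_s^2+3e_s\sbar .
\]
Hence $b^2\le2e_sH+5e_s\sbar$, and
\[
H\le t_{s+1}e_s+\frac{b^2}{4e_s}+h_{s+2}\le t_{s+1}e_s+\frac H2+\frac54\sbar+h_{s+2}.
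\]
Since $h_{s+2}=q_{s+2}r_{s+1}e_s$, it follows that
\begin{equation}\label{eq:d}
\sigma+H\le d_se_s,\qquad d_s=2t_{s+1}+2q_{s+2}r_{s+1}+4\eta_s .
\end{equation}
By \eqref{eq:eta}, \eqref{eq:budget}, Step 3 and Cauchy--Schwarz, $\sum_{s<K}d_s\le C_1:=B^2+3$. Combining \eqref{eq:b}, \eqref{eq:two} and \eqref{eq:d} gives
\[
(1-d_s)r_s\le\sqrt{t_s}\,(1+\eta_{s-1}+r_s^2).
\]

Let $\mathcal G=\{1\le s<K:d_s\le1/2\}$ and $G=|\mathcal G|$, so that $G\ge K-1-2C_1$. We may assume $G\ge1$. Use $(1-d_s)^{-1}\le e^{2d_s}$ on $\mathcal G$, and $r_s\le1$ elsewhere. With $C_2=2C_1+1+B^2$, we obtain
\[
\frac1D\le\frac{e_K}{e_0}\le e^{C_2}\prod_{s\in\mathcal G}\sqrt{t_s}\le e^{C_2}\Bigl(\frac\tau G\Bigr)^{G/2}.
\]
By \eqref{eq:shift}, $G\le\Lambda_\eps(D)+2C_2$. Thus $C_\eps=2C_1+2C_2+2$ suffices.

If $p=1$, then \eqref{eq:two} and \eqref{eq:d} give $r_{s+1}\le d_s$. So $\sum_sr_s\le C_1+1$ and $e_K\le((C_1+1)/K)^Ke_0$, which proves Remark~\ref{rem:line}.

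Finally, let $\mu_0$ be a geometric median. Then $\sum_n|x_n-\mu_0|\le\sum_n|x_n|$. Use $|x_n-\mu_0|\ge e_0-|x_n|$ on $\Iin$ and $|x_n-\mu_0|\ge|x_n|-e_0$ on $\Iout$. This gives
\[
\frac N3e_0\le(|\Iin|-|\Iout|)e_0\le2\sum_{n\in\Iin}|x_n|\le2N\sigma\sqrt p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgr}]
With $\sigma$ and $\delta=\delta_T$ as in Remark~\ref{rem:sgr}, we have $\sbar\le2R_\infty/\alpha$. By Theorem~\ref{thm:upper} and \eqref{eq:shift}, the error is $O_\eps(R_\infty)$ after $\Lambda_\eps(\sqrt p)+O_\eps(1)$ iterations, unless SGR has already stopped. By \eqref{eq:known}, it is at most $cR_\infty$ after $O_{\eps,c}(1)$ more. The next stopping test succeeds by \eqref{eq:stop}.
\end{proof}

\subsection{Supplementary proofs for spiral contamination}\label{app:spiral}

We use $S(P;\mu)$, $\gamma(P;\mu)$ and $\Gamma(P;\mu)$ also for a finitely supported probability measure $P$. The first lemma removes the noise.

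\begin{lemma}[Reduction to the shifts]\label{lem:noise}
Let $x_n=a_n+\xi_n$, where $\{\xi_n\}_{n\in[N]}$ is $\sigma$-bounded. For $w\in\DN$, let $P_w$ be the distribution of $a_n$ when $n$ is drawn from $w$. Given a $(1,\delta)$-run, let $m_s$ be the mean of $P_{w_s}$ for $s\ge1$, and let $m_0$ be any point with $|m_0-\mu_0|\le\sigma$. Then, for all $s\ge0$ and $w\in\DN$,
\[
|m_s-\mu_s|\le\sigma,\qquad\Gamma(P_{w_{s+1}};m_s)\le\Gamma(P_w;m_s)+4\sbar .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:inliers}. The triangle inequality then gives $|\Gamma(w;\mu_s)-\Gamma(P_w;m_s)|\le2\sigma$ for every $w\in\DN$. Apply this to both sides of $\Gamma(w_{s+1};\mu_s)\le\Gamma(w;\mu_s)+\sqrt\delta$.
\end{proof}

Identify $\R^2$ with $\C$. For small $t>0$, put
\[
z=t+i\sqrt{t(1-6t)},\qquad z_k=z^k/t\quad(k\in\mathbb Z).
\]
Then $|z|^2=t(1-5t)$. Call $a\in\C$ \emph{remote} if $|a|\ge t^{-5/2}$. Every $z_k$ with $k\le-3$ is remote.

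\begin{lemma}[One step along the spiral]\label{lem:turn}
The following holds for all $t$ below an absolute constant. Let $P^*$ have mass $t$ at $z_1$, mass $t$ at $z_4$, and mass $1-2t$ at $0$. Let $P$ be supported on $0$, the points $z_k$ with $k\ge-2$, and remote points. Suppose that $u_k=P(\{z_k\})\le t$ for all $k\ge-2$. If
\[
|\mu-1|\le2t^{3/2}\quad\text{and}\quad\Gamma(P;\mu)\le\Gamma(P^*;\mu)+t^3,
\]
then the mean $m$ of $P$ satisfies $|m/z-1|\le2t^{3/2}$.
\end{lemma}

\begin{proof}
All asymptotic notation refers to $t\to0$ and is uniform in $P$ and $\mu$. Write $z=|z|e^{i(\pi/2-\theta)}$. Then $\sin\theta=t/|z|$, so $\theta=(1+o(1))\sqrt t$.

\emph{Step 1: a dual certificate.} Write $\mu=1+\chi_1+i\chi_2$. Since $z_1=1+i\sqrt{(1-6t)/t}$ and $|z_4|\le t$,
\[
S(P^*;\mu)=(1-t)\mu\mu^\top+\begin{pmatrix}0&0\\0&1-6t\end{pmatrix}+O(t^2)
=\begin{pmatrix}1-t+2\chi_1&\chi_2\\ \chi_2&1-6t\end{pmatrix}+O(t^2).
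\]
The first diagonal entry exceeds the second by $(5+o(1))t$. The off-diagonal entry has absolute value at most $(2+o(1))t^{3/2}$. So there is a top eigenvector $v=e^{i\psi}$ with
\[
|\psi|\le\tfrac12|\tan2\psi|\le(\tfrac25+o(1))\sqrt t\le\theta/2 .
\]
Let $c=\ip v\mu=1+O(t)$, and define $\ell(a)=\ip v{a-\mu}^2-c^2$. We have $\gamma(P^*;\mu)=c^2+\int\ell\,dP^*=1+o(1)$ and $\gamma(P;\mu)\ge c^2+\int\ell\,dP$. The hypothesis therefore gives
\begin{equation}\label{eq:gap}
\int\ell\,d(P-P^*)\le3t^3 .
\end{equation}

\emph{Step 2: the scores of the groups.} We have $\ell(0)=0$ and $\ell(z_k)=y_k(y_k-2c)$, where
\[
y_k=\ip v{z_k}=|z|^kt^{-1}\cos(k\pi/2-k\theta-\psi).
\]
Using $|\psi|\le\theta/2$, we obtain the following bounds.
\[
\begin{array}{c|l|l}
k&y_k&\ell(z_k)\\ \hline
-2&y_{-2}=-(1+o(1))t^{-2}&\ge t^{-2}/5\\
-1&y_{-1}\ge(\frac12-o(1))t^{-1}&\ge t^{-2}/5\\
0&y_0=(1+o(1))t^{-1}&\ge t^{-2}/5\\
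1&|y_1-1|\le\frac12+o(1)&\le-1/2\\
2&y_2=-1+o(1)&\ge2\\
3&y_3\le-(\frac52-o(1))t&\ge4t\\
4&y_4=(1+o(1))t&\le0
\end{array}
\]
Also $y_5=|z|^5t^{-1}\sin(5\theta+\psi)=O(t^2)$, and $|y_k|\le t^{k/2-1}$ for $k\ge6$. Hence $\sum_{k\ge5}u_k|\ell(z_k)|=O(t^3)$.

\emph{Step 3: remote points.} Since $\Tr S(P;\mu)\le2\gamma(P;\mu)=O(1)$, we have $\int|a|^2\,dP=O(1)$. The remote points therefore have total mass $O(t^5)$ and contribute $O(t^{5/2})$ to $m$. As $\ell\ge-c^2$, they contribute at least $-O(t^5)$ to the left side of \eqref{eq:gap}.

\emph{Step 4: the mean.} The contribution of $z_4$ to \eqref{eq:gap} is $(u_4-t)\ell(z_4)\ge0$. Steps 2 and 3 now give
\[
\tfrac12(t-u_1)+2u_2+4tu_3+\tfrac15t^{-2}(u_0+u_{-1}+u_{-2})=O(t^3).
\]
Every term on the left is nonnegative. Thus $t-u_1$ and $u_2$ are $O(t^3)$, $u_3=O(t^2)$, and $u_0,u_{-1},u_{-2}$ are $O(t^5)$. Since $tz_1=z$ and $|z_k|=O(t^{k/2-1})$ for $k\ge-2$,
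\[
|m-z|\le O(t^{5/2})+\sum_{k\ge4}t|z_k|\le t^2+O(t^{5/2}).
\]
Dividing by $|z|=(1+o(1))\sqrt t$ completes the proof.
\end{proof}

We now fix the parameters of the construction. Let $\Lambda=\Lambda_\eps(D)$ and $M=\lfloor\Lambda\rfloor-30$. Choose $M$ disjoint groups of $\lfloor\eps N/M\rfloor$ indices. The total weight cap of one group is
\[
t=\frac{\lfloor\eps N/M\rfloor}{(1-\eps)N}.
\]
Since $\eps N\ge M^2$, we have $(1-1/M)\tau/M\le t\le\tau/M$. For large $D$, using $\tau<1/2$,
\[
|z|^M\ge\Bigl(\frac\tau M\Bigr)^{M/2}\Bigl(1-\frac1M\Bigr)^{M/2}\Bigl(1-\frac5{2M}\Bigr)^{M/2}\ge\frac1{10}\Bigl(\frac\tau M\Bigr)^{M/2}.
\]
Also $D=(\Lambda/\tau)^{\Lambda/2}\ge(M/\tau)^{M/2+15}$. Therefore, for large $D$,
\begin{equation}\label{eq:room}
D|z|^M\ge\tfrac1{10}(2t)^{-15}\ge t^{-14}.
\end{equation}

\begin{lemma}[Following the spiral]\label{lem:follow}
Let $\eps,D,N,p$ and $\{\xi_n\}$ be as in Theorem~\ref{thm:spiral}. Identify a plane through the origin of $\R^p$ with $\C$, and let $A\ge t^{10}D\sbar$. Define $x_n=a_n+\xi_n$ with shifts $a_n\in\C$ as follows.
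\begin{itemize}
\item On group $j$, for $1\le j\le M-2$, let $a_n=Az_j$.
\item On the last two groups, let $a_n/A$ be zero or remote.
\item Outside the groups, let $a_n=0$.
\end{itemize}
Suppose that $|\mu_0-m_0|\le\sigma$ for some $m_0\in\C$ with $|m_0/A-1|\le2t^{3/2}$. Then every $(1,\delta)$-run from $\mu_0$ has $e_s\ge\Lambda\sbar$ and $\OPT(\mu_s)\ge\Lambda^2\sbar^2$ for all $s\le\Lambda-35$.
\end{lemma}

\begin{proof}
Define $m_s$ as in Lemma~\ref{lem:noise}. We prove by induction that
\begin{equation}\label{eq:orbit}
|m_s/(Az^s)-1|\le2t^{3/2}\qquad(0\le s\le M-5).
\end{equation}
Assume this for some $s\le M-6$. Let $w^*$ give full weight to groups $s+1$ and $s+4$, and spread the mass $1-2t$ uniformly over the indices outside all groups. There are at least $(1-\eps)N$ such indices, so $w^*\in\DN$.

Division by $Az^s$ is a similarity of the plane. It sends the shift of group $j\le M-2$ to $z_{j-s}$, and the last two shifts to zero or to remote points. It sends $P_{w^*}$ to $P^*$, and $P_{w_{s+1}}$ to a measure $P$ of the form in Lemma~\ref{lem:turn}. By \eqref{eq:room}, the error term of Lemma~\ref{lem:noise} becomes
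\[
\frac{4\sbar}{A|z|^s}\le4t^4\le t^3 .
\]
Lemma~\ref{lem:turn} with $\mu=m_s/(Az^s)$ now gives \eqref{eq:orbit} at $s+1$.

For $s\le M-5=\lfloor\Lambda\rfloor-35$, it follows that
\[
e_s\ge\tfrac12A|z|^M-\sigma\ge(\tfrac12t^{-4}-1)\sbar\ge2\Lambda\sbar,
\]
because $1/t\ge2M$ and $D$ is large. Every $w\in\DN$ gives mass at least $1/2$ to the indices outside the groups. Restricting to these indices and to the direction of $\mu_s$ gives $\Gamma(w;\mu_s)\ge e_s/\sqrt2-\sigma\ge\Lambda\sbar$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spiral}]
Choose the plane so that $\mu_0$ is the positive real number $A=D\sbar$. Apply Lemma~\ref{lem:follow} with $m_0=\mu_0$ and zero shifts on the last two groups.
\end{proof}

\subsection{Supplementary proofs for arbitrary center updates}\label{app:oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $0<\eta\le\min\{\tau,1/2\}$ with $1+\eta^2\le\kappa^2(1-\eta)^3$. Put
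\[
M=\Bigl\lfloor(2-\zeta/2)\frac{\log D}{\log\log D}\Bigr\rfloor,\qquad\lambda=\frac1{\sqrt M\log M},\qquad l_j=D\lambda^j .
\]
Then $\log l_M=(\zeta/4+o(1))\log D$, so $l_M\ge D^{\zeta/5}$ for large $D$. Fix $M$ disjoint groups of $\lfloor\eta(1-\eps)N/M\rfloor$ outlier indices. Since $N\ge\log D$, the weight cap $t$ of one group lies in $[\eta/(2M),\eta/M]$.

\emph{The instance.} Fix a unit vector $v_0$, and let $Z_1,\dots,Z_M$ be independent and uniform on $[-1,1]$. Set
\[
m_1=\mu_0,\qquad m_{j+1}=m_j+l_jZ_jv_0,\qquad\mu^\star=m_{M+1}.
\]
Then $|m_j-\mu^\star|\le2l_j\le D$. Put all inliers at $\mu^\star$, and put group $j$ at $\mu^\star+(m_j-\mu^\star)/t$. Let $w^{(j)}$ give mass $t$ to group $j$ and spread the rest uniformly over the inliers. Its mean is $m_j$, and its covariance has norm at most $4l_j^2/t$.

\emph{The solver.} Put $R_j=2l_j/(\eta\sqrt t)\ge4l_j$. On a query $\mu$, the solver finds the first $j\le M$ with $d:=|\mu-m_j|\ge R_j$. It returns
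\[
w^{(j)},\qquad m_j,\qquad\rho=vv^\top\ \text{with }v=(\mu-m_j)/d,\qquad V=(1+\eta^2)d^2 .
\]
If there is no such $j$, it returns an exact saddle point of the game, with its mean and value.

These answers are valid. First, $\gamma(w^{(j)};\mu)\le d^2+4l_j^2/t\le V$. Second, every $w'\in\DN$ gives the inliers mass at least $1-\eta$, and $\ip v{\mu-\mu^\star}\ge d-2l_j\ge(1-\eta)d$. Hence
\[
\Tr(\rho\,S(w';\mu))\ge(1-\eta)^3d^2\ge V/\kappa^2 .
\]

\emph{Counting queries.} Let the rule make at most $Q\le(2-\zeta)\log D/\log\log D$ queries, and treat $\widehat\mu$ as one further query. An answer at level $j$ depends only on the query and $m_1,\dots,m_j$. So we may draw each of $m_2,\dots,m_M$ when the solver first needs it.

When $m_j$ is drawn, the current query $\mu$ is determined by $m_1,\dots,m_{j-1}$ and the rule's own randomness. Call the draw \emph{lucky} if $|\mu-m_j|<R_j$. Its conditional probability of being lucky is at most
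\[
\frac{R_j}{l_{j-1}}=\frac{2\lambda}{\eta\sqrt t}=O(1/\log M).
\]
The expected number of lucky draws is therefore $O(M/\log M)$. Each query causes at most one draw that is not lucky, because the solver then stops scanning.

If $|\widehat\mu-\mu^\star|<l_M$, then $|\widehat\mu-m_j|<3l_j<R_j$ for all $j\le M$. In that case all $M-1$ draws are made, and at least $M-Q-2\ge\zeta M/5$ of them are lucky. By Markov's inequality, this has probability $O(1/\log M)$.
\end{proof}

\subsection{Supplementary proofs for Gaussian inliers}

Let $\xi_1,\dots,\xi_N$ be the clean sample, and let $\Xi$ be the matrix with these rows. We use the standard Gaussian bounds (see \cite{DS})
\[
\Pr\bigl(\|\Xi\|>\sqrt N+\sqrt p+u\bigr)\le e^{-u^2/2},\qquad
\Pr\bigl(\bigl||\xi_n|-\sqrt p\bigr|>1+u\bigr)\le2e^{-u^2/2}.
\]
Since $p\le N\le e^{\sqrt p}$, with probability $1-o(1)$ we have
\begin{equation}\label{eq:event}
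\|\Xi\|\le2.1\sqrt N,\qquad\max_n\bigl||\xi_n|-\sqrt p\bigr|\le p^{1/3}.
\end{equation}
We work on this event. It implies that the sample is $3$-bounded for every $\eps<1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Use the construction of Section~\ref{app:spiral} in a fixed plane, with $D=\sqrt p/\sbar$ and $A=t^{10}\sqrt p$. Here $1/t=O_\eps(\log p)$, and $\eps N\ge\Lambda^2$ for large $p$. Shift the last two groups by
\[
A(b/t+t^{-3})\quad\text{and}\quad A(b/t-t^{-3}),\qquad\text{where }b=\frac12\Bigl(\frac1{1-\eps}-\sum_{j=1}^{M-2}z^j\Bigr).
\]
Since $|b|\le1$, these two shifts are $A$ times remote points, and $\max_n|a_n|\le2At^{-3}=2t^7\sqrt p$. Each group contains a fraction $(1-\eps)t$ of the indices, so the choice of $b$ gives $\frac1N\sum_na_n=A$.

We now locate the geometric median. Let $\mathcal B$ be the closed ball of radius $3t^7\sqrt p$ about the origin. By \eqref{eq:event}, $|x_n-\mu|=(1+O(t^7))\sqrt p$ uniformly in $n$ and $\mu\in\mathcal B$. Let $\omega(\mu)$ be the probability vector with $\omega_n(\mu)$ proportional to $1/|x_n-\mu|$. Then $\omega_n(\mu)=(1+O(t^7))/N$, so $\omega(\mu)\in\DN$ for large $p$. Hence
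\begin{equation}\label{eq:median}
\Bigl|\sum_n\omega_n(\mu)a_n-A\Bigr|=O(t^4A),\qquad\Bigl|\sum_n\omega_n(\mu)\xi_n\Bigr|\le\sigma .
\end{equation}
In particular, the continuous map $\mu\mapsto\bar x(\omega(\mu))$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\mu_0$, at which the gradient of $\sum_n|x_n-\mu|$ vanishes. The points are almost surely not collinear, so this function is strictly convex and $\mu_0$ is the unique geometric median.

By \eqref{eq:median}, Lemma~\ref{lem:follow} applies with $m_0=\sum_n\omega_n(\mu_0)a_n$. Finally, \eqref{eq:shift} gives $\Lambda\ge\Lambda_p-2\log\sbar\ge\Lambda_p/2$ for large $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Replace $\lfloor\eps N\rfloor$ points by one point $a$ with $|a|=\sqrt p/10$. By \eqref{eq:event}, $|a-\xi_n|\ge0.8\sqrt p$ for all $n$, and so
\[
\Bigl|\sum_{n\in\Iin}\frac{a-\xi_n}{|a-\xi_n|}\Bigr|\le\frac N8+\frac{\|\Xi\|\sqrt N}{0.8\sqrt p}<\lfloor\eps N\rfloor .
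\]
Thus $\sum_n|x_n-\mu|$ has positive derivative in every direction at $a$, and $\mu_0=a$ is the unique geometric median.

Apply Lemma~\ref{lem:noise} with shift $a$ and zero noise on $\Iout$, and zero shift on $\Iin$. Then $m_s=c_sa$, where $c_0=1$ and $c_s$ is the outlier mass of $w_s$ for $s\ge1$. If $w$ has outlier mass $u$ and $c\in[0,1]$, then
\[
\gamma(P_w;ca)=|a|^2\bigl(c^2-u(2c-1)\bigr)\le|a|^2 .
\]
Compare $w_{s+1}$ with weights of the largest feasible outlier mass, $\tau'=\lfloor\eps N\rfloor/((1-\eps)N)=\tau-o(1)$. Lemma~\ref{lem:noise} gives
\[
(\tau'-c_{s+1})(2c_s-1)\le8\sbar/|a| .
\]
Put $c_*=(1+2\tau)/4$, so that $1/2<c_*<\tau$. For large $p$, the last inequality shows that $c_s\ge c_*$ implies $c_{s+1}\ge c_*$. Hence $e_s\ge c_*|a|-3\ge\sqrt p/20$ for all $s\ge0$.
\end{proof}

\end{document}
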